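# Competitive Online Age-of-Information Optimization for Energy Harvesting Systems Without Epochs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An energy harvesting source sends unit-energy, zero-delay updates from a battery of capacity $C$. The energy arrivals and the time-varying monotone functions of the age of information (AoI) are arbitrary and are revealed slot by slot. The known optimal competitive ratio $\ln\theta+1$ relies on epochs that reset the age. We remove the epochs. Suppose that the marginal value of an update lies in $[L,\theta L]$ and that the functions are constant beyond age $D$. For an unbounded horizon, we prove that the optimal randomized ratio is exactly $1+D\ln(1+(\theta-1)/D)$. For at most $T$ slots, the same formula holds up to a factor $1+o(1)$ with $D$ replaced by $D(1-(C/T)^{1/D})$, provided that $\ln(T/C)/\ln\ln(16\theta)\to\infty$. We also minimize arbitrary AoI penalties, when each slot costs at least $L$ and each update saves at most $\theta L$. A ratio independent of $\theta$ then requires extra energy. If the online source harvests $s>1$ times as much as the offline one, the infimum of such ratios is $s/(s-1)$ for deterministic algorithms and $1/\rho$ for randomized ones, where $\rho=1-e^{-s\rho}>0$. For each ratio above these values, a battery of order $C\ln\theta$ is necessary and sufficient.**

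## I. Introduction

The age of information is the time since the receiver's latest update was generated. A sensor that lives on harvested energy must ration its updates. It does so without knowing when energy will arrive, or when stale information will be harmful.

Lin, Su, and Chen [1] posed the problem of optimizing time-varying functions of AoI under arbitrary energy arrivals. They solved an epoch-based version, with optimal competitive ratio $\ln\theta+1$. In that version the age returns to zero after every epoch, and the value function of an epoch is shown before its energy is allocated. The worth of each unit of energy is therefore known when it is spent.

Without epochs this is no longer true. An update lowers the age in all slots until the next update, so much of its value is revealed after the energy is gone. A source that waits to see whether freshness matters loses the value that passes while it waits. Hence the source must decide when to act within a period of demand, as well as which periods deserve energy.

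We solve the problem with both decisions present, for a single source with unit-energy, zero-delay updates. Let $\theta$ be the ratio of the largest to the smallest marginal value of an update, and define

$$R(\lambda)=1+\lambda\ln\Big(1+\frac{\theta-1}{\lambda}\Big),\qquad R(\infty)=\theta. \tag{1}$$

Our contributions are as follows.

▷ In Sec. IV-B, we consider value functions that are constant beyond age $D$. For an unbounded horizon, we show that the optimal randomized ratio is exactly $R(D)$ for every battery capacity. The ratio of [1] is $R(1)$. At $D=\infty$, no algorithm beats updating whenever energy is available.

▷ In Sec. IV-C, we determine the ratio for horizons of at most $T$ slots up to a factor $1+o(1)$, when $T/C$ exceeds every fixed power of $\ln(16\theta)$. For $D=\infty$ and $T/C=\theta^{\Theta(1)}$, it is $(1+o(1))\ln\theta\,\ln(T/C)$. Deterministic algorithms have ratio at least $\theta/2$ once $T\ge C(1+2\lceil\theta\rceil)$, so randomization can help exponentially.

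▷ In Sec. V, we minimize arbitrary age penalties that have a positive floor and bounded savings per update. We find the exact trade-off between extra harvest and the ratio attainable for all $\theta$. For example, with twice the harvest and a battery larger by a factor $O(\ln(2\theta))$, a randomized algorithm is $1.26$-competitive. A ratio of $1.25$ is impossible for large $\theta$, with any battery.

## II. Related Work

Optimal update policies for energy harvesting sources are known for Poisson arrivals and a fixed age function [2], [3], [4]. Adversarial age functions appear in [5], with epochs and a regret criterion. Adversarial channels appear in [6], [7], without a battery. The closest work is [1], which builds on one-way trading and its extensions [8], [9]. We know of no earlier tight ratio that combines a hard battery constraint, arbitrary arrivals, and arbitrary age functions without resets.

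TABLE I: Comparison with the closest studies.

| | Age function | Age resets | Energy | Guarantee |
|---|---|---|---|---|
| [3], [4] | Fixed | No | Battery, Poisson arrivals | Optimal mean |
| [5] | Arbitrary | Yes | No battery | Regret |
| [6] | Fixed | No | Price per update | Competitive ratio |
| [1] | Arbitrary | Yes | Battery, arbitrary arrivals | $\ln\theta+1$ |
| This work | Arbitrary | No | Battery, arbitrary arrivals | Theorems 1, 2, 4 |

Several of our tools come from earlier work.

- Random thresholds and inputs with rising prices come from one-way trading [8].
- With a price per update instead of a battery, our problem becomes a form of TCP acknowledgment [10], [11]. We adapt its deterministic rule [10] and its multiplicative rule [12]. Tseng and Hsu [6] applied the latter to AoI, with the rounding that we use.
- A logarithmic loss from committing before a reward unfolds also occurs in [13].
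- Prices exponential in resource usage come from [14], and were used for batteries in [15].
- Giving the online algorithm extra resources follows [16].
- The two functions in (8) are the consistency–robustness curves of ski rental [17], [18].

What is new here is the tight interaction of these effects with a capped, replenished battery. All proofs are self-contained.

## III. System Model and Problem Formulation

### A. System Model

There are slots $t=1,\dots,n$. The battery has integer capacity $C\ge1$ and starts at $b_0=C$. In slot $t$, an integer amount $h_t\ge0$ of energy arrives, and the source chooses $x_t\in\{0,1\}$ updates. As in [1], energy can be used in the slot in which it arrives:

$$b_t=\min\{C,\;b_{t-1}+h_t-x_t\}\ge0. \tag{2}$$

For a set $I$ of slots, write $x(I)=\sum_{t\in I}x_t$, and similarly $h(I)$. Unrolling (2) shows that a schedule is feasible if and only if

$$x(I)\le C+h(I)\quad\text{for every interval }I. \tag{3}$$

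This equivalence also holds for real-valued data and for fractional $x_t\in[0,1]$.

The age starts at $A_0=0$. It is $A_t=0$ if $x_t=1$, and $A_t=A_{t-1}+1$ otherwise. Only an update resets it.

### B. Problem Formulation

Slot $t$ has a nonincreasing value function $f_t$ of the age. The value of a set $S$ of update slots is its gain over never updating:

$$V(S)=\sum_{t=1}^n\big(f_t(A_t)-f_t(t)\big).$$

We maximize $V$ subject to (2). In place of the gradient bounds of [1], we assume

$$0<L\le V(S\cup\{t\})-V(S)\le U\quad\text{for all }S\text{ and }t\notin S,$$

and we set $\theta=U/L$. The input has *memory* $D\in\{1,2,\dots,\infty\}$ if every $f_t$ is constant on the ages $a\ge D$. The choice $D=\infty$ imposes no restriction. For $D=1$, updates have additive values, and we obtain the unit-energy counterpart of the problem in [1].

Give the interval $I=[i,t]$ the weight

$$w_I=f_t(t-i)-f_t(t-i+1)-L\,\mathbf 1\{i=t\}.$$

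Telescoping yields

$$V(S)=L|S|+\sum_{I:\,I\cap S\ne\emptyset}w_I. \tag{4}$$

The marginal value of $t$ is smallest when all other slots are in $S$, and largest when $S=\emptyset$. Our assumptions are therefore equivalent to

$$w_I\ge0,\qquad \sum_{I\ni t}w_I\le U-L\ \text{ for all }t,\qquad w_I=0\ \text{ if }|I|>D. \tag{5}$$

Conversely, any weights satisfying (5) define an admissible input.

### C. Online Scenario and Challenges

The source knows $C,D,L,U$ and a bound $T\in\mathbb N\cup\{\infty\}$ on $n$. It is not told $n$. In slot $t$, it sees $h_t$ and $f_t$, and hence the weights of the intervals ending at $t$. It then chooses $x_t$.

An algorithm is $\alpha$-competitive if $\alpha\,\mathbb E[V]\ge OPT$ on every input fixed in advance. Here $OPT$ is the offline optimum with the same battery and arrivals. The battery constraint must hold for every outcome of the algorithm's random choices. Let $\mathcal{CR}$ be the infimum of the achievable $\alpha$.

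Two difficulties are new. First, an offline update collects weight that appears only later. Second, an online source that reacts later may see its battery overflow in the meantime, while the offline source stores that same energy.

## IV. Online Algorithm and Performance Analysis

### A. Overview of the Algorithm Design

We draw a threshold $\mu$ once, at random. The algorithm with threshold $\mu$ aims to earn $L+\mu$ for each offline update whose weight is at least about $\lambda\mu$. Averaging over $\mu$ with density proportional to $1/(L+\mu)$ then gives a ratio of about $R(\lambda)$. The task is to make $\lambda$ small.

With memory $D$, an offline update of weight $D\mu$ collects at least $\mu$ in some single slot. Reacting in that slot gives $\lambda=D$. With a finite horizon, the source can also react to weight that accumulates slowly, by raising its update probability geometrically. This gives $\lambda$ at most about $\ln(T/C)$.

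### B. The Optimal Competitive Ratio

Call slot $t$ *rich* if the intervals ending at $t$ have total weight at least $\mu$. Let $W_t^-$ be the weight of those among them that contain an earlier update of the algorithm.

**Algorithm 1: Credit($\mu$).** Keep a flag, initially off. In slot $t$, execute the first step that applies.

1. If $b_{t-1}+h_t>C$, update. Set the flag to off if $t$ is rich, and to on otherwise.
2. If the flag is on and $W_t^-\ge\mu$, do not update, and turn the flag off.
3. Update if and only if $t$ is rich and $b_{t-1}+h_t\ge1$.

Credit(0) is the greedy algorithm, which updates whenever it can. For finite $D$, we choose $\mu=0$ with probability $1/R(D)$. The remaining probability has density $D/(R(D)(L+\mu))$ on $(0,(U-L)/D]$. For $D=\infty$, we take $\mu=0$.

**Theorem 1.** *For all $C,D,\theta,T$, this algorithm is $R(D)$-competitive. For $T=\infty$, no randomized algorithm has a smaller ratio, so $\mathcal{CR}=R(D)$.*

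The flag resolves the second difficulty of Sec. III-C. An offline update may precede an overflow and collect its weight after it. In that case the update in Step 1 covers the same weight, and Step 2 avoids spending a second unit on it. The proof is in Appendices A and C.

### C. Algorithm Ramp for a Finite Horizon

We first compute a fractional schedule $x_t\in[0,1]$ satisfying (2). To round it, draw $\xi$ uniformly from $[0,1)$, and update in slot $t$ if

$$\lfloor\xi+x([1,t])\rfloor>\lfloor\xi+x([1,t-1])\rfloor. \tag{6}$$

The number of updates in an interval $I$ is then $\lfloor x(I)\rfloor$ or $\lceil x(I)\rceil$, with mean $x(I)$. The right side of (3) is an integer, so the rounded schedule is always feasible. Its expected value is

$$V(x)=L\sum_tx_t+\sum_Iw_I\min\{1,x(I)\}.$$

**Algorithm 2: Ramp($\mu,\delta$).** Call $I=[i,t]$ *open* if $x([i,t-1])<1$. Let $x_t$ be the largest $u\in[0,\min\{1,b_{t-1}+h_t\}]$ such that

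$$\sum_{\text{open }I=[i,t]}w_I\Big(\min\{1,\,x([i,t-1])+u\}+\delta\Big)\ge\mu u. \tag{7}$$

Round by (6).

For $y>1$, define $\Lambda_D(y)=D(1-y^{-1/D})$ and $\Lambda_\infty(y)=\ln y$.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For all $C,D,\theta$ and all finite $T$ with $\ln(T/C)\ge K\ln\ln(16\theta)$,*

$$(1-\varepsilon)R(\Lambda)\le\mathcal{CR}\le(1+\varepsilon)R(\Lambda),\qquad\text{where }\Lambda=\Lambda_D(T/C).$$

The upper bound uses Credit or a mixture of Ramp and the greedy algorithm. The term $\delta$ starts the geometric growth, at an expected loss of at most $\delta\lceil T/C\rceil\,OPT$. The lower bound uses bursts of demand with memoryless lengths. The proof is in Appendices B and C.

**Proposition 3.** *If $D=\infty$ and $T\ge C(1+2\lceil\theta\rceil)$, every deterministic algorithm has ratio at least $\theta/2$.*

For $T/C=\theta^2$ and large $\theta$, the optimal deterministic ratio is thus of order $\theta$. The optimal randomized ratio is $(2+o(1))\ln^2\theta$.

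## V. Minimizing Age Penalties

We now minimize $Q(S)=\sum_tc_t(A_t)$, where the $c_t$ are arbitrary nondecreasing functions revealed online. In this section we assume only that

$$c_t(0)\ge L>0\qquad\text{and}\qquad Q(S)-Q(S\cup\{t\})\le U\quad\text{for all }S,t.$$

We again set $\theta=U/L\ge1$. Memory and horizon are unrestricted. For example, weighted AoI $c_t(a)=\omega_t(a+1)$, with $\omega_t\in[1,\kappa]$ over $T$ slots, satisfies these assumptions with $\theta=\kappa T^2$.

The offline source is as before. The online source receives $sh_t$ in slot $t$, where $s\ge1$, and has an initially full battery of real capacity $B$. It is $\alpha$-competitive if $\mathbb E[Q]\le\alpha\,OPT$ on every input.

For $s>1$, let $\rho\in(0,1)$ solve $\rho=1-e^{-s\rho}$. Define $\alpha^*=s/(s-1)$ for deterministic algorithms and $\alpha^*=1/\rho$ for randomized algorithms. For $s=1$, let $\alpha^*=\infty$.

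**Theorem 4.** *The following hold for each of the two classes of algorithms and every $\alpha>1$.*

*(a) If $\alpha>\alpha^*$, there is an $\alpha$-competitive algorithm with $B=O(C\ln(2\theta))$. The implied constant depends only on $\alpha$ and $s$.*

*(b) If $\alpha<\alpha^*$ and $\theta$ exceeds a constant depending only on $\alpha$ and $s$, no algorithm is $\alpha$-competitive, whatever $B$ and $C$ are.*

*(c) For every $s$, an $\alpha$-competitive algorithm needs $B\ge\frac C2\lfloor\log_{6\alpha}\theta\rfloor$.*

The idea is to charge a price for each update, exponential in the depletion of the battery. At a given price, an acknowledgment rule can pay $\alpha$ times the offline penalty plus $\beta$ prices per offline update, where

$$\beta=\frac{\alpha}{\alpha-1}\ \text{(deterministic)},\qquad\beta=\alpha\ln\frac{\alpha}{\alpha-1}\ \text{(randomized)}. \tag{8}$$

Both functions decrease from $\infty$ to $1$ as $\alpha$ grows, and for $s>1$ they equal $s$ at $\alpha=\alpha^*$. When $\beta<s$, a potential function shows that the extra harvest cancels the price terms, however the price moves. The algorithms and the proof are in Appendix D.

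**Remark.** All our lower bounds use step-shaped age functions. They concern the general classes above, and a particular shape such as linear age may allow smaller ratios.

## VI. Conclusion

We determined what an energy harvesting source loses by not knowing the future when its age is never reset for it. For value maximization, the formula $R(\lambda)$ gives the answer exactly for unbounded horizons and asymptotically for long finite ones. For penalty minimization, the extra harvest determines the best ratio that is independent of $\theta$, and a logarithmically larger battery suffices to approach it.

Three questions remain open: the exact ratio for short horizons, the best constant in the battery size, and the effect of transmission delays.

## Appendix

In Appendices A and B, $O$ is an optimal offline schedule. The *window* $J(o)$ of $o\in O$ consists of $o$ and the later slots before the next element of $O$. For $t\in J(o)$, put $a_t=\sum_{i\le o}w_{[i,t]}$, and let $v(o)=\sum_{t\in J(o)}a_t$. By (4) and (5),

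$$OPT=\sum_{o\in O}(L+v(o)),\qquad v(o)\le U-L, \tag{9}$$

and at most $D$ of the $a_t$ in each window are nonzero.

### A. Analysis of Credit

**Lemma 5.** *Credit($\mu$) earns at least $(L+\mu)N(\mu)$, where $N(\mu)$ counts the $o\in O$ with $\max_{t\in J(o)}a_t\ge\mu$.*

*Proof.* Call a slot *paid* if it is rich and has an update, or if it executes Step 2. In (4), the intervals ending at a paid slot contribute at least $\mu$. We also assign it the term $L$ of its own update or, for Step 2, of the update that turned the flag on. The latter update is in an unpaid slot and is assigned at most once. So it suffices to find $N(\mu)$ paid slots.

For each counted $o$, fix $t(o)\in J(o)$ with $a_{t(o)}\ge\mu$. These slots are distinct and rich. Cut time into segments, starting a new segment at each slot that executes Step 1.

Fix a segment, and let $\tau$ be its Step 1 slot. For the segment before the first such slot, let $\tau=0$. By integrality, $b_\tau=C$. Let $M$ be the set of counted $o$ with $t(o)$ in this segment. We show that the segment has at least $|M|$ paid slots.

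At most one $o_0\in M$ satisfies $o_0\le\tau$, because its window must contain $\tau$. If $o_0$ exists, then some slot in $[\tau,t(o_0)]$ is paid through Step 1 or Step 2. Indeed, if $\tau$ is rich, it is paid. Otherwise the flag is turned on at $\tau<t(o_0)$. Every interval counted in $a_{t(o_0)}$ contains $\tau$, so $W^-_{t(o_0)}\ge\mu$. Hence Step 2 is executed by slot $t(o_0)$.

If every rich slot of the segment is paid, we are done. Otherwise, let $t^*$ be the last unpaid rich slot. Then $t^*>\tau$ and $b_{t^*}=0$, and no energy is discarded in $(\tau,t^*]$. So Step 3 makes $C+h((\tau,t^*])$ updates there, all in paid slots. By (3), this number is at least $|O\cap(\tau,t^*]|$.

These updates, together with the slot found for $o_0$, account for all $o\in M$ with $t(o)\le t^*$. For every other $o\in M$, the slot $t(o)$ is itself paid. ∎

*Upper bound in Theorem 1.* We have $N(0)=|O|$. So the greedy algorithm earns at least $L|O|\ge OPT/\theta$, which settles $D=\infty$. For finite $D$, Lemma 5 and (9) give

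$$R(D)\,\mathbb E[V]\ge L|O|+D\int_0^{(U-L)/D}N(\mu)\,d\mu=\sum_{o\in O}\Big(L+\min\big\{U-L,\;D\max_{t\in J(o)}a_t\big\}\Big)\ge OPT.\qquad∎$$

### B. Analysis of Ramp

Let $\mu,\delta>0$, $\lambda=\Lambda_D(1+1/\delta)$, and $W=\sum_Iw_I$.

**Lemma 6.** *Ramp($\mu,\delta$) satisfies*

$$V(x)+\delta W\ge(L+\mu)\,\big|\{o\in O:\ v(o)\ge L+(\lambda+2)\mu\}\big|.$$

*Proof.* Define the surplus of slot $t$ by

$$\sigma_t=\sum_{I=[i,t]}w_I\big(\min\{1,x(I)\}+\delta\big)-\mu x_t.$$

Then

$$V(x)+\delta W=(L+\mu)\sum_tx_t+\sum_t\sigma_t. \tag{10}$$

By (7), $\sigma_t$ is at least the weight of the intervals ending at $t$ that are not open. In particular, $\sigma_t\ge0$.

Call $o\in O$ *starved* if some $t(o)\in J(o)$ has $x([o,t(o)])<1$ and $b_{t(o)}=0$. We charge starved updates to the first sum in (10), and the others to the second.

*Starved updates.* Let $\tau\ge0$ be the last slot before $t(o)$ with $b_\tau=C$. No energy is discarded in $(\tau,t(o)]$, so

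$$x((\tau,t(o)])=C+h((\tau,t(o)])\ge1.$$

Since $x([o,t(o)])<1$, we get $o>\tau$. Group the starved updates by $\tau$, and let $\bar t$ be the largest $t(o)$ in a group. By (3), the group has at most $C+h((\tau,\bar t])=x((\tau,\bar t])$ members. The intervals $(\tau,\bar t]$ of different groups are disjoint. Hence at most $\sum_tx_t$ updates are starved.

*Other updates.* Fix $o$ that is not starved, and write $Y_t=x([o,t])$, with $Y_{o-1}=0$. Let $t^*$ be the first slot of $J(o)$ with $Y_t\ge1$, or $\infty$ if there is none. Let $a_t^\circ$ be the part of $a_t$ that comes from open intervals.

For $t\in J(o)$ with $t<t^*$, we have $x_t<\min\{1,b_{t-1}+h_t\}$. By maximality, (7) holds with equality. Thus $\mu x_t\ge a_t^\circ(Y_t+\delta)$, that is,

$$0<Y_{t-1}+\delta\le(1-a_t^\circ/\mu)(Y_t+\delta).$$

Multiplying over these slots gives $\prod(1-a_t^\circ/\mu)\ge\delta/(1+\delta)$. All factors are positive, and at most $D$ differ from $1$. The inequality of arithmetic and geometric means gives

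$$\sum_{t\in J(o),\,t<t^*}a_t^\circ\le\lambda\mu.$$

For $D=\infty$, the same bound follows from $1-y\le e^{-y}$.

Now $\sigma_t\ge a_t-a_t^\circ$ for $t<t^*$. At $t^*$, every interval counted in $a_{t^*}$ has $x(I)\ge1$, so $\sigma_{t^*}\ge a_{t^*}-\mu$. After $t^*$, no interval containing $o$ is open, so $\sigma_t\ge a_t$. Therefore

$$\sum_{t\in J(o)}\sigma_t\ge v(o)-(\lambda+1)\mu.$$

This is at least $L+\mu$ when $o$ is counted in the lemma. The windows are disjoint, so (10) completes the proof. ∎

**Lemma 7.** *For finite $T$ and every $\delta>0$,*

$$\frac1{\mathcal{CR}}\ge\frac1{R(\lambda+2)+1}-\delta\lceil T/C\rceil.$$

*Proof.* Let $\pi=R(\lambda+2)+1$. Run the greedy algorithm with probability $2/\pi$. Otherwise run Ramp($\mu,\delta$), where $\mu$ has density $(\lambda+2)/(\pi(L+\mu))$ on $(0,(U-L)/(\lambda+2)]$. By Lemmas 5 and 6,

$$\mathbb E[V]+\delta W\ge\frac1\pi\sum_{o\in O}\big(2L+(v(o)-L)_+\big)\ge\frac{OPT}\pi.$$

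Partition the slots into at most $\lceil T/C\rceil$ sets of size at most $C$. Each set is a feasible schedule, and each interval meets one of them. Hence $W\le\lceil T/C\rceil\,OPT$. ∎

### C. Lower Bounds and Proofs of Theorems 1 and 2

A *random block* with parameters $(d,r,\mu)$ consists of $d$ consecutive slots, starting at some slot $i$. Draw $G\in\{1,\dots,d\}$ with $\Pr[G>g]=r^g$ for $0\le g<d$. Put weight $\mu$ on $[i,i+g]$ for $0\le g<G$, and no other weight.

An update at $i$ meets all these intervals. An update at $i+g$ meets weight $\mu(G-g)_+$. Conditional on the input up to that slot, this weight has mean at most $\mu/(1-r)$. Different blocks are always drawn independently.

**Lemma 8.** *Let $d\le D$, $m$, and $k$ be positive integers, and let $r\in(0,1)$. Put $\lambda=d(1-r)$ and $\ell=\ln(1+(\theta-1)/\lambda)$. If $T\ge C(1+mkd)$, then*

$$\mathcal{CR}\ge\big(1-e^{-kr^d}\big)\big(1+\lambda m(1-e^{-\ell/m})\big).$$

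*Proof.* No energy arrives. For $0\le j\le m$, let $p_j=Le^{j\ell/m}$ and $\mu_j=(1-r)(p_j-L)$. Stage $0$ has $C$ slots without weights. Stage $j\ge1$ has $kC$ random blocks with parameters $(d,r,\mu_j)$. Since $d\mu_m=U-L$, condition (5) holds. The input may end after any stage.

Let $y_j$ be the expected number of online updates in stage $j$. It does not depend on when the input ends afterwards, and $\sum_jy_j\le C$. We have $V(S)\le\sum_{t\in S}V(\{t\})$. For $t$ in stage $j$, the conditional mean of $V(\{t\})$ is at most $L+\mu_j/(1-r)=p_j$. So the expected online value on the input ending after stage $j$ is at most $\sum_{i\le j}p_iy_i$.

Let $\phi=1-e^{-kr^d}$ and $q_j=L+d\mu_j=L+\lambda(p_j-L)$. Split stage $j\ge1$ into $C$ groups of $k$ blocks. Each group contains a block with $G=d$ with probability at least $\phi$. Updating at the start of one such block per group gives $\mathbb E[OPT]\ge\phi Cq_j$. This bound also holds for $j=0$.

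Thus an $\alpha$-competitive algorithm satisfies

$$\alpha\sum_{i\le j}p_iy_i\ge\phi Cq_j\qquad(0\le j\le m). \tag{11}$$

Multiply (11) by $1/p_j-1/p_{j+1}\ge0$, where $1/p_{m+1}:=0$, and sum over $j$. We obtain

$$\alpha C\ge\phi C\Big(\frac{q_0}{p_0}+\sum_{j=1}^m\frac{q_j-q_{j-1}}{p_j}\Big)=\phi C\big(1+\lambda m(1-e^{-\ell/m})\big).\qquad∎$$

*Lower bound in Theorem 1.* In Lemma 8, let $k\to\infty$, then $m\to\infty$, then $r\to0$. This gives $\mathcal{CR}\ge R(d)$. Take $d=D$, or let $d\to\infty$ if $D=\infty$. ∎

*Proof of Proposition 3.* Use the same stages with $m=1$, $d=\lceil\theta\rceil$, and $\mu_1=(U-L)/d$, but choose the block lengths adaptively. In each block, continue the weights up to and including the algorithm's first update there, or to the end of the block.

End the stage once $C$ blocks have passed without an update. This takes at most $2C$ blocks. Each online update in this stage is worth at most $p_1=L+\mu_1$, and $OPT\ge CU$. So (11) holds with $\phi=1$, $q_0=p_0=L$, and $q_1=U$. The same summation gives

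$$\alpha\ge1+\frac{d(\theta-1)}{d+\theta-1}\ge\frac{d\theta}{d+\theta}\ge\frac\theta2.\qquad∎$$

*Proof of Theorem 2.* Let $H=T/C$. It suffices to show that $\mathcal{CR}/R(\Lambda)\to1$ along every sequence of parameters with $\ln H/\ln\ln(16\theta)\to\infty$. Along such a sequence, $H\to\infty$ and $\ln(16\theta)=H^{o(1)}$.

We use two concavity facts. First, $R$ is increasing and concave with $R(0+)=1$. So $\lambda/\Lambda\to1$ implies $R(\lambda)/R(\Lambda)\to1$, uniformly in $\theta$. Second, $\Lambda_D(y)$ is an increasing concave function of $\ln y$ that vanishes at $\ln y=0$. So $\Lambda_D(H^{1+o(1)})=(1+o(1))\Lambda_D(H)$, uniformly in $D$. Also, $\Lambda_D$ increases with $D$, and $\Lambda\le\ln H$.

For the lower bound, apply Lemma 8 with

$$d=\min\{D,\lceil\ln^2H\rceil\},\quad m=\lceil\ln H\,\ln(16\theta)\rceil,\quad k=\Big\lfloor\frac{H-1}{md}\Big\rfloor,\quad r^d=\frac{\ln H}k.$$

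Then $k=H^{1-o(1)}$ and $e^{-kr^d}\to0$. Moreover,

$$\lambda=\Lambda_d(k/\ln H)=(1+o(1))\Lambda_d(H)=(1+o(1))\Lambda.$$

The last step is trivial if $d=D$. If $d<D$, it follows from $\ln H-\frac12\le\Lambda_d(H)\le\Lambda\le\ln H$. Eventually $\lambda\ge1/2$, so $\ell\le\ln(2\theta)=o(m)$. Lemma 8 now gives $\mathcal{CR}\ge(1-o(1))R(\Lambda)$.

For the upper bound, pass to a subsequence on which one of three cases holds.

- If $D$ is a finite constant, then $\Lambda\to D$, and Theorem 1 suffices.
- If $D\to\infty$ and $\theta$ is bounded, then $\Lambda\to\infty$ and $R(\Lambda)/\theta\to1$. The greedy algorithm suffices.
- If $D\to\infty$ and $\theta\to\infty$, then $\Lambda\to\infty$ and $R(\Lambda)\to\infty$. Apply Lemma 7 with $1/\delta=H\ln^2H\,\ln(16\theta)=H^{1+o(1)}$. Then $R(\lambda+2)+1=(1+o(1))R(\Lambda)=O(\ln H\ln\theta)$. Its product with $\delta\lceil H\rceil$ tends to zero, so $\mathcal{CR}\le(1+o(1))R(\Lambda)$. ∎

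### D. Proof of Theorem 4

In this appendix, let $w_{[i,t]}=c_t(t-i+1)-c_t(t-i)\ge0$. Then $Q=Q_0+Q'$, where

$$Q_0=\sum_tc_t(0)\ge nL,\qquad Q'(S)=\sum_{I:\,I\cap S=\emptyset}w_I.$$

The bound on savings is equivalent to $\sum_{I\ni t}w_I\le U$ for all $t$. For a fractional schedule, let $Q'(x)=\sum_Iw_I(1-x(I))_+$, which is the expectation under (6). Let $O$ be an optimal offline schedule, and let $\beta$ be given by (8).

**The algorithms.** Suppose that $\alpha>\alpha^*$, so $\beta<s$. Fix $\eta_0>0$ with $\beta e^{2\eta_0}(1/s+\eta_0)\le1$, and set

$$\eta=\frac{\eta_0}{C+1},\quad\gamma=\beta e^\eta,\quad P_0=\frac{(\alpha-1)L}\gamma,\quad Z=\frac{(\ln(U/P_0))_+}\eta,\quad B=Z+1.$$

Thus $B=O(C\ln(2\theta))$.

Keep a depletion counter $z$, initially zero, with price $P=P_0e^{\eta z}$. At the start of slot $t$, replace $z$ by $(z-sh_t)_+$, and call the resulting price $P_t$. The rules below produce *planned* updates. Planned spending at $z<Z$ is carried out and added to $z$. Planned spending at $z\ge Z$ is dropped, and its price is at least $U$.

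- *Deterministic rule.* Let $k_t$ be the total weight of the intervals inside $[i,t]$, where $i$ is the first slot after the last planned update (initially $i=1$). Plan an update if $k_t\ge P_t/(\alpha-1)$.
- *Randomized rule.* Start from $x_t=0$, and process the intervals $I$ ending at $t$ one by one, feeding in each weight continuously. While $x(I)<1$, raise the planned amount $x_t$ at rate $(x(I)+\alpha-1)/P$ per unit of weight, at the current price $P$. Round the amounts that are carried out by (6).

Under the deterministic rule, $z\le Z+1$. Under the randomized rule, $z\le Z$ and $x_t\le1$, and rounding adds less than one update to any interval. In both cases, each interval $I$ has at most $B+s\,h(I)$ updates, so the schedule is feasible.

Let $E$ be the total price of the spending that is carried out. An integer update is priced at $P_t$, and fractional spending at $\int P\,dx$.

**Lemma 9.** *Both algorithms satisfy $\mathbb E[Q']+E\le\alpha Q'(O)+\gamma\sum_{o\in O}P_o$.*

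*Proof.* Dropping planned spending raises $Q'$ by at most $U$ per unit, which is at most its price. So it suffices to bound the penalty $Q'$ of the planned schedule plus the price of all planned spending.

*Deterministic rule.* Cut time into cycles $[i,t]$ that end at planned updates. Prices do not increase within a cycle. The cycle contributes $k+P_t$, where $k=0$ if $i=t$, and $k=k_{t-1}<P_{t-1}/(\alpha-1)$ otherwise. There are three cases.

- If $O$ has no update in the cycle, it pays $k_t$ on the intervals inside it, and $k+P_t\le\alpha k_t$.
- If $O$ has an update at some $o\in[i,t)$, then $k+P_t\le P_o/(\alpha-1)+P_o=\beta P_o$.
- If the only update of $O$ in the cycle is $o=t$, then $O$ pays $k$ inside the cycle, and $P_t=P_o$.

A final incomplete cycle contributes $k_n<P_n/(\alpha-1)$. Either $O$ also pays $k_n$ there, or it has an update $o$ in that cycle and $k_n\le\beta P_o$. Summing over the cycles proves the claim.

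*Randomized rule.* Let $\omega_I\le w_I$ be the weight of $I$ that is fed in while $x(I)<1$. The final penalty of $I$ is at most the integral of the running value of $1-x(I)$ over this weight. Each unit of this weight also causes spending of price $x(I)+\alpha-1$. So penalty plus price is at most $\alpha\sum_I\omega_I$.

The intervals that miss $O$ contribute at most $Q'(O)$ to $\sum_I\omega_I$. Now fix $o\in O$, and let $Y$ be the amount planned from slot $o$ onward. While an interval $I\ni o$ contributes to $\omega_I$, we have $Y\le x(I)<1$. The price is then at most $e^\eta P_o$, so

$$dY\ge\frac{Y+\alpha-1}{e^\eta P_o}\,d\omega.$$

Integrating over $0\le Y\le1$ gives $\sum_{I\ni o}\omega_I\le e^\eta P_o\ln\frac\alpha{\alpha-1}$. Multiply by $\alpha$ and sum over $o$. ∎

*Proof of (a).* Track $O$ with a counter $b^*$, initially $C+1$. In each slot, first add $h_t$ and cap the counter at $C+1$. Then subtract $1$ if $t\in O$. The counter stays nonnegative, since (3) gives $|O\cap[i,t]|\le1+C+h((i,t])$. Define

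$$\Phi=\gamma\,(P-P_0)\Big(\frac1{\eta s}+b^*\Big).$$

Then $\Phi\ge0$, and initially $\Phi=0$. In each slot, we process the harvest one unit at a time, then the offline update, and then the online spending.

- A harvested unit does not increase $\Phi$. If $z\le s$, it makes $\Phi$ zero. Otherwise it multiplies $P-P_0$ by at most $e^{-\eta s}$, and the last factor by at most $1+\eta s$.
- An offline update at $o$ lowers $\Phi$ by $\gamma(P_o-P_0)$.
- Online spending raises $P$ by at most $\eta e^\eta$ times the price paid. So it raises $\Phi$ by at most the price paid, because $\gamma e^\eta(1/s+\eta(C+1))\le1$.

Hence $\gamma\sum_{o\in O}(P_o-P_0)\le E$. With Lemma 9, this gives

$$\mathbb E[Q']\le\alpha Q'(O)+\gamma P_0n\le\alpha Q'(O)+(\alpha-1)Q_0.$$

Adding $Q_0$ proves (a). ∎

In the remaining proofs, $c_t(0)=L$ for all $t$.

*Proof of (b), randomized algorithms.* Here $\beta>s$. Put $\zeta=\ln\frac\alpha{\alpha-1}$. Take $M$ random blocks with parameters $(d,r,U/d)$, and let $\nu=U/(d(1-r))$. Call a block *long* if $(1-r)G\ge\zeta$. Follow each block by one extra slot, in which one unit of energy arrives if the block was long. Updating at the start of every long block is feasible for every $C\ge1$.

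As $r\to1$ and $d(1-r)\to\infty$, the variable $(1-r)G$ converges to a unit exponential variable, with uniformly bounded second moment. So, up to errors $o(1)$:

- a block has mean weight $\nu(1+o(1))$;
- it is long with probability $e^{-\zeta}+o(1)$;
- it leaves the above offline schedule a mean penalty of $\nu(1-(1+\zeta)e^{-\zeta}+o(1))$.

Each online update removes conditional mean weight at most $\nu$. The number of online updates is at most $B$ plus $s$ times the number of long blocks. Therefore

$$\frac{\mathbb E[Q]}{M\nu}\ge1-se^{-\zeta}-o(1)-\frac BM,\qquad\frac{\mathbb E[OPT]}{M\nu}\le1-(1+\zeta)e^{-\zeta}+o(1)+\frac{d(d+1)}\theta.$$

Since $e^{-\zeta}=1-1/\alpha$ and $\beta=\alpha\zeta$, we have

$$\alpha\big(1-(1+\zeta)e^{-\zeta}\big)=1-\beta e^{-\zeta}<1-se^{-\zeta}.$$

Choose $r$ and $d$ first, then $\theta$ large, and finally $M$ large. We obtain $\mathbb E[Q]>\alpha\,\mathbb E[OPT]$, so the algorithm fails on some input. ∎

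*Proof of (b), deterministic algorithms.* Choose $s'>s$ with $\alpha<s'/(s'-1)$. Use $M$ blocks of $d$ slots with weights $U/d$, stopped adaptively as in the proof of Proposition 3. The first slot of block $j$ receives $\lfloor j/s'\rfloor-\lfloor(j-1)/s'\rfloor$ units of energy.

Let $W$ be the total weight. The algorithm removes at most $U/d$ per block, so $Q\ge W-MU/d$. It updates in at most $B+Ms/s'$ blocks, so

$$W\ge U\big(M(1-s/s')-B\big).$$

For the offline source, round by (6) the schedule that puts $1/s'$ on the first slot of every block. Any $k$ consecutive first slots receive at most $\lceil k/s'\rceil$ updates and at least $\lfloor k/s'\rfloor$ units of energy. So the rounded schedule is feasible for every $C\ge1$. Taking expectations gives

$$OPT\le(1-1/s')W+MdL.$$

Choose $d$, then $\theta$, then $M$ large. The resulting lower bound on $Q/OPT$ approaches $s'/(s'-1)>\alpha$. ∎

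*Proof of (c).* No energy arrives. Put $\kappa=6\alpha$. For $j=1,\dots,\lfloor\log_\kappa\theta\rfloor$, stage $j$ has $C$ slots with $c_t(a)=L+L\kappa^j\,\mathbf 1\{a\ge1\}$.

Suppose that the input ends after stage $j$. Updating throughout that stage shows

$$OPT\le CL\Big(j+\sum_{i=1}^{j-1}\kappa^i\Big)\le3CL\kappa^{j-1}.$$

So the online source pays at most $CL\kappa^j/2$ in expectation. It must therefore make at least $C/2$ updates in stage $j$ in expectation. This holds for every stage, and at most $B$ updates are possible in total. ∎
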